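# Matching Balls in Bins to Generate Multiplicative Attribute Graphs with Any Number of Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a sampler for the Multiplicative Attribute Graph Model (MAGM) whose running time stays near-linear however many attributes there are. Let $n$ be the number of nodes, $d$ the number of attributes and $m$ the expected number of edges. The quilting algorithm of Yun and Vishwanathan takes $O(m\log^3 n)$ time when the attributes are balanced and $d=\log_2 n$, and it slows down exponentially as $d$ grows. Our algorithm takes $O(nd+m\log n+n\log n\log(n/\epsilon))$ time for every $d$ and all attribute probabilities, where $\epsilon$ is the error in total variation. This holds under an explicit condition on the initiator matrices, met whenever their entries are bounded by a constant below $3/4$, and also by both matrices on which quilting was tested. For an arbitrary fixed initiator and balanced attributes, the time is $nd+m+n^{4/3+\delta}$ up to logarithmic factors, for any $\delta>0$. For $d\le\log_2 n$ we also give an exact sampler, which takes the optimal $O(m)$ time once $m\ge n^{1+\Omega(1)}$.

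## 1 Introduction

This paper is about drawing large graphs from a statistical model. A fast sampler is needed for several routine tasks:

- Checking a fitted model by comparing simulated graphs with the observed one.
- Estimating the null distribution of a graph statistic.
- Producing synthetic networks larger than the available data.

The Kronecker Product Graph Model (KPGM) of Leskovec et al. (2010) owes much of its popularity to fast sampling, and exact samplers for it are now known (Moreno et al., 2018; Ramani et al., 2019). The MAGM of Kim and Leskovec (2010) is more expressive, because each node receives its own random vector of $d$ attributes. This also makes it harder to sample.

Yun and Vishwanathan (2012a) quilted KPGM graphs together to sample a MAGM in $O(m\log^3 n)$ time, provided that $d=\log_2 n$ and each attribute is a fair coin. They left open the case of biased attributes and the case of larger $d$. Their later algorithm (Yun and Vishwanathan, 2012b) handles biased attributes in a Poisson approximation of the model. In the common parameter settings it takes $O((e_K+m)\log^3 n)$ time, where $e_K$ is the expected number of edges of the KPGM on $2^d$ nodes. This is the best bound we know of that is specific to the MAGM.

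However, for balanced attributes $e_K=m\,4^d/n^2$, so each attribute beyond $\log_2 n$ quadruples the cost per edge. General tools do not remove the difficulty. The low-rank sampler of Rohe et al. (2018) reads a complete non-negative factorization of the edge probability matrix. The edge samplers of Bakshi et al. (2022) rely on kernel density queries, which are expensive in high dimension when the kernel values are small.

In this paper we prove three results.

- If the initiator matrices pass an explicit test, sampling takes near-linear time for **every $d$ and all attribute probabilities** (Theorem 8). This is our main result.
- For any fixed initiator and any $d$, balanced attributes can be handled in time about $nd+m+n^{4/3+\delta}$. Biased attributes give an exponent below $2$ that does not depend on the initiator (Theorem 9).
- For $d\le\log_2 n$ and arbitrary parameters, exact sampling takes $O((n+m)\log n)$ time, and $O(m)$ time when $m\ge n^{1+\Omega(1)}$ (Theorem 10).

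The main idea is to let each node drop a few balls into a very large set of bins, and to turn pairs of balls in a bin into edges. Pairing by a suitable random matching makes the edges independent, up to a tiny error, even though the total weight of a bin is never computed.

### 1.1 Notation and Preliminaries

Graphs are directed, may have loops, and have node set $\{1,\dots,n\}$ with $n\ge2$. We write $t_+=\max(t,0)$ and $(N)_j=N(N-1)\cdots(N-j+1)$. For a probability vector $p$ and a non-negative vector $\sigma$, not necessarily normalized, let
$$D(p\|\sigma)=\sum_z p(z)\ln\frac{p(z)}{\sigma(z)}.$$

Real arithmetic, comparisons, rounding, $\exp$, $\ln$, table look-ups and uniform random numbers have unit cost. A Poisson variable $\mathrm{Poi}(\lambda)$ can then be drawn in expected time $O(1+\lambda)$. After linear preprocessing, any finite distribution can be sampled in constant time by the alias method (Vose, 1991).

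## 2 Multiplicative Attribute Graph Model

The parameters are $2\times2$ initiator matrices $\Theta^{(k)}=(\theta^{(k)}_{ab})_{a,b\in\{0,1\}}$ with entries in $[0,1]$, and probabilities $\mu^{(k)}$, for $k=1,\dots,d$. Node $i$ receives a vector $f(i)\in\{0,1\}^d$. All bits are independent, and the $k$-th bit equals $1$ with probability $\mu^{(k)}$. Given these vectors, each edge $(i,j)$ appears independently with probability $Q_{ij}=Q(f(i),f(j))$, where
$$Q(x,y)=\prod_{k=1}^d\theta^{(k)}_{x_ky_k}.$$

Throughout, $X$ and $Y$ are independent random attribute vectors. Put
$$\zeta_k=\mathbb E\,\theta^{(k)}_{X_kY_k},\qquad m=n^2\prod_k\zeta_k .$$
Up to the effect of loops, $m$ is the expected number of edges: $m/2\le\mathbb E|E|\le m+n$. For $0<\epsilon<1$, an *$\epsilon$-sample* consists of attributes and a graph whose joint law is within total variation distance $\epsilon$ of the model.

### 2.1 Sampling

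Like Yun and Vishwanathan (2012b) and Rohe et al. (2018), we first generate Poisson counts. Suppose that each pair $(i,j)$ is proposed $\mathrm{Poi}(\lambda_{ij})$ times, independently. To *thin* the proposals is to keep each distinct proposed pair with probability $\min\{1,Q_{ij}/(1-e^{-\lambda_{ij}})\}$. The resulting edges are independent and have probabilities $Q'_{ij}=\min\{Q_{ij},1-e^{-\lambda_{ij}}\}$. If $\lambda_{ij}\ge JQ_{ij}$, then
$$0\le Q_{ij}-Q'_{ij}\le e^{-J},\qquad\text{and } Q'_{ij}=Q_{ij}\text{ when } J\ge \frac1{1-Q_{ij}}. \tag{1}$$
The first claim holds because $q-1+e^{-Jq}$ is convex on $[0,1]$. The second holds because $-\ln(1-q)\le q/(1-q)$.

## 3 Matching Algorithm

We approximate $Q(x,y)$ by an inner product of non-negative vectors, whose coordinates we call bins.

**Definition 1.** A *bin system* divides the attributes into blocks. Each block has a finite set of symbols and two tables, which assign a number in $[0,1]$ to every symbol and every setting of the attributes in the block. A *bin* $z\in Z$ is a choice of one symbol per block, and $\phi_x(z)$ and $\psi_y(z)$ are the products of the corresponding entries of the first and second tables. With
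$$\tilde Q(x,y)=\sum_z\phi_x(z)\psi_y(z),\qquad \alpha_z=n\,\mathbb E\,\phi_X(z),\qquad\beta_z=n\,\mathbb E\,\psi_Y(z),$$
we require
$$\tilde Q\ge Q/2,\qquad\sum_z\alpha_z\beta_z\le3m,\qquad\ln|Z|=O(d).$$
The *load* of the system is $L=\frac1n\max\{\sum_z\alpha_z,\sum_z\beta_z\}$.

Let $A_z=\sum_i\phi_{f(i)}(z)$ and $B_z=\sum_j\psi_{f(j)}(z)$. We would like bin $z$ to propose $\mathrm{Poi}(A_zB_z)$ pairs. Rohe et al. (2018) do this by computing $A_z$ and $B_z$. That is too slow here, since a node can have positive weight in $n^{\Omega(1)}$ bins even when the load is constant.

It is cheap, on the other hand, to let each node drop source balls and target balls at random according to its weights. Joining all source balls in a bin to all target balls would make the edges dependent. We therefore use each ball at most once, and draw the number of pairs from a law that compensates for the randomness of the ball counts.

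For $p>0$ and integers $N,N'\ge0$, define
$$R(N,N')=\sum_{j\ge0}\frac{(-p)^j(N)_j(N')_j}{j!},\qquad W_k(N,N')=\frac{p^k(N)_k(N')_k}{k!}\,R(N-k,N'-k),$$
with $W_k=0$ for $k>\min(N,N')$.

**Theorem 2 (Product of Poisson Rates).** *Let $M=1/(4p)$.*

*(a) If $N,N'\le M$, then $(W_k(N,N'))_{k\ge0}$ is a probability distribution, and it can be sampled in time $O(1+\min(N,N'))$.*

*(b) Let $N\sim\mathrm{Poi}(\lambda)$ and $N'\sim\mathrm{Poi}(\lambda')$ be independent, with $\lambda,\lambda'\le M/4$. Draw $K$ from the distribution in (a) if $N,N'\le M$, and set $K=0$ otherwise. Then $K$ is within total variation distance $2e^{-M/3}$ of $\mathrm{Poi}(p\lambda\lambda')$.*

*Proof.* See Appendix A. ∎

The distribution in (a) is the size of a random matching of a complete bipartite graph under the measure of Shearer (1985), and its non-negativity goes back to Heilmann and Lieb (1972). We use it to multiply two unknown rates, in the spirit of the Bernoulli factories of Keane and O'Brien (1994).

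Let $q_{\max}=\prod_k\max_{a,b}\theta^{(k)}_{ab}$, and set
$$J=\left\lceil\min\Big\{\frac1{1-q_{\max}},\ \ln\frac{2n^2}{\epsilon}\Big\}\right\rceil,\qquad\ell=\ln\frac{12J|Z|}{\epsilon},$$
$$s_z=16(2\beta_z+\ell),\qquad t_z=16(2\alpha_z+\ell).$$

> **Algorithm 1: Sampling a MAGM by Matching**
>
> 1. Draw $f(1),\dots,f(n)$.
> 2. Repeat $2J$ times, independently:
>    - Each node $i$ drops $\mathrm{Poi}(s_z\phi_{f(i)}(z))$ source balls and $\mathrm{Poi}(t_z\psi_{f(i)}(z))$ target balls into each bin $z$, all independently.
>    - In each bin with $N\ge1$ source balls and $N'\ge1$ target balls, draw $K$ as in Theorem 2(b), with $p=1/(s_zt_z)$.
>    - In each such bin, pick a uniformly random matching of size $K$ between source and target balls. For each matched pair, propose the pair of nodes that dropped them.
> 3. Thin the proposals with $\lambda_{ij}=2J\,\tilde Q(f(i),f(j))$.

**Theorem 3 (Correctness).** *For any bin system, Algorithm 1 returns an $\epsilon$-sample.*

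*Proof.* See Appendix A. ∎

### 3.1 Time Complexity

The algorithm never enumerates $Z$. The rate
$$s_z\phi_x(z)=32\beta_z\phi_x(z)+16\ell\phi_x(z)$$
is a sum of two terms, each of which is a product over blocks. With alias tables for each block, the total mass of either term can be computed, and a bin can be drawn from it, in $O(d)$ time. A node therefore draws a Poisson number of balls for each term and places them one at a time. Target balls are treated in the same way.

The expected number of balls in a round is
$$\sum_z(s_z\alpha_z+t_z\beta_z)\le192\,m+32\,\ell Ln .$$
A binary trie groups them by bin at a cost of $O(d)$ per ball. The matchings take linear time by Theorem 2(a), and radix sort removes repeated proposals. Both $Q$ and $\tilde Q$ are products of at most $d$ tabulated numbers. After preprocessing polynomial in the size of the tables, the expected running time is thus
$$O\big(dJ(m+n+\ell Ln)\big),\qquad\text{where }\ell=O(d+\log(n/\epsilon)). \tag{2}$$

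It remains to find a bin system of small load. We reduce this to a question about a single $2\times2$ matrix.

**Definition 4.** A *splitting* of $\Theta$ consists of vectors $u_a,v_b\in[0,\infty)^2$ and nonzero vectors $\sigma_a,\tau_b\in[0,1]^2$, for $a,b\in\{0,1\}$, with two properties. First, $\theta_{ab}=\sum_zu_a(z)v_b(z)$. Second, whenever $\theta_{ab}>0$, the probability vector $p_{ab}(z)=u_a(z)v_b(z)/\theta_{ab}$ satisfies
$$D(p_{ab}\|\sigma_a)_++D(p_{ab}\|\tau_b)_+\le\ln(1/\theta_{ab}). \tag{3}$$
For an attribute with probability $\mu$, the *cost* of the splitting is
$$\kappa=\max\big\{(1-\mu)\|\sigma_0\|_1+\mu\|\sigma_1\|_1,\ (1-\mu)\|\tau_0\|_1+\mu\|\tau_1\|_1\big\}.$$

**Theorem 5 (Load of the Bin System).** *Fix $\delta>0$. Given splittings of the $\Theta^{(k)}$ with costs $\kappa_k$, one can build in expected time $d^{O(1)}$ a bin system with tables of size $d^{O(1)}$ and load*
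$$L=O\Big(1+e^{\delta d}\prod_k\kappa_k\Big).$$
*All implied constants depend only on $\delta$.*

*Proof.* See Appendix B. ∎

The proof randomly sparsifies the product of the splittings, as in the soft covering argument of Wyner (1975). Working block by block is borrowed from the product codes of Becker et al. (2016).

The closest constructions are the rectangle coverings of Kronecker powers of $0/1$ matrices (Alman and Li, 2025; Ye, 2026). Their optimal degree for the disjointness matrix grows like $(2/\sqrt3)^d$, which corresponds to the threshold $3/4$ below. In those algorithms a vector visits all of its bins. Theorem 2 lets a node visit only a few of them, so that small edge probabilities reduce the work.

We now give explicit splittings. Swap the columns of $\Theta$ if necessary so that $\theta_{00}\theta_{11}\le\theta_{01}\theta_{10}$. Define $r\in[0,1]$ by
$$\theta_{00}\theta_{11}=(1-r^2)\,\theta_{01}\theta_{10},$$
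with $r=0$ if both products vanish. For $0<q\le1$ let
$$h(q)=1+\frac{\big(r-\sqrt{1-q}\,\big)_+^2}{q},$$
and let $h(0)=1$.

**Definition 6.** A matrix with entries in $[0,1]$ is *light* if, after this swap,
$$\max(\theta_{01},\theta_{10})\,h(\theta_{00})\,h(\theta_{11})\le1 .$$

**Lemma 7.**

*(a) If $0<c\le1$ and $\Theta/c$ is light, then $\Theta$ has a splitting whose cost is $\sqrt c$ for every $\mu$.*

*(b) Every matrix with entries in $[0,3/4]$ is light.*

*(c) Every $\Theta$ has a splitting whose cost is at most $1+r^2/4$ for every $\mu$, and at most $1+r^2/8$ for $\mu=1/2$.*

*The splittings can be computed in constant time.*

*Proof.* See Appendix C. ∎

**Light Matrices.** If each cost is at most $\sqrt c<1$, then Theorem 5 gives constant load for every $d$. This leads to our main result.

**Theorem 8 (Near-Linear Time).** *Fix $c\in(0,1)$, and suppose that $\Theta^{(k)}/c$ is light for every $k$. For all $n$, $d$, $\mu^{(1)},\dots,\mu^{(d)}$ and $\epsilon$, an $\epsilon$-sample can be generated in expected time*
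$$O\big(nd+m\log n+n\log n\log(n/\epsilon)\big).$$
*The implied constant depends only on $c$.*

*Proof.* See Appendix A. ∎

**Arbitrary Matrices.** In general the cost can exceed $1$. By Lemma 7(c), it can do so substantially only when $r$ is large, and such an attribute also removes many edges. Balancing these two effects gives the following bound.

**Theorem 9 (Sub-Quadratic Overhead).** *Fix $\mu_*\in(0,1/2]$ and $\delta>0$, and let all $\mu^{(k)}$ lie in $[\mu_*,1-\mu_*]$. Suppose that $d=O(\log n)$, or that the $\zeta_k$ are bounded by a constant below $1$. Then an $\epsilon$-sample can be generated in expected time*
$$O\big(nd+(m+n^{\gamma+\delta})\log^3(n/\epsilon)\big),$$
*where $\gamma=4/3$ if $\mu_*=1/2$, and $\gamma=1+1/(1+4\mu_*^2)$ otherwise.*

*Proof.* See Appendix A. ∎

The condition on $\zeta_k$ holds whenever all levels use one fixed initiator other than the all-ones matrix.

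## 4 Speeding up the Algorithm When $2^d\le n$

When there is time to tabulate all attribute vectors, we can remove both the error and the condition on the initiators. The tool is the layered recursion of Yates (1937).

Divide the attributes into $g$ groups of size at most $\lceil d/g\rceil$, and in this section write $x=(x_1,\dots,x_g)$ accordingly. A *state* at depth $t$ is a vector $(y_1,\dots,y_t,x_{t+1},\dots,x_g)$. Its children are obtained by replacing $x_{t+1}$ with any $y_{t+1}$. The arc to such a child has weight $w$ equal to the factor that group $t+1$ contributes to $Q(x,y)$.

At depth $g$, let $S(y)$ be the number of nodes with attribute vector $y$, and let $H(y)=\min\{1,S(y)\}$. For any other state $s$, with $s'$ ranging over its children, let
$$S(s)=\sum_{s'}w(s,s')S(s'),\qquad H(s)=\max_{s'}w(s,s')H(s').$$

> **Algorithm 2: Sampling a MAGM from Tables.** For each node $i$, start from the state $f(i)$ at depth $0$.
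>
> 1. Run $\mathrm{Poi}(2S(f(i)))$ random walks. A walk moves to a child $s'$ with probability proportional to $w(s,s')S(s')$. On reaching $y$ at depth $g$, it proposes $(i,j)$ for a uniformly random node $j$ with $f(j)=y$.
> 2. Discard the proposals with $Q_{ij}>1/2$, and thin the others with $\lambda_{ij}=2Q_{ij}$.
> 3. List all $j$ with $Q_{ij}>1/2$ by depth-first search, entering a state $s$ only if $H(s)$ times the weight of the path to $s$ exceeds $1/2$. Add each listed edge with probability $Q_{ij}$.

**Theorem 10 (Exact Sampling).** *For any initiators, any attribute vectors and $1\le g\le d$, Algorithm 2 includes each edge independently with probability exactly $Q_{ij}$. Its expected running time is*
$$O\Big(d\,2^{d+\lceil d/g\rceil}+dn+g\sum_{i,j}Q_{ij}\Big).$$

*Proof.* See Appendix A. ∎

Let $d\le\log_2n$. Taking $g=d$ gives time $O((n+m)\log n)$ for all parameters. If $m\ge n^{1+\delta}$ for a fixed $\delta>0$, then $g=\min\{d,\lceil2/\delta\rceil\}$ gives $O(m)$, which is optimal. In the setting of the quilting theorem, this covers every fixed initiator whose entries sum to more than $2$.

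## 5 Examples

Many matrices with entries close to $1$ are light. Consider the core–periphery matrix $\begin{pmatrix}x&y\\y&1\end{pmatrix}$ with $0<x\le y\le1$. It is light whenever
$$2y^2\le x+y. \tag{4}$$
To see this, suppose first that $x>y^2$. After the swap both diagonal entries equal $y$, and $y\le y^2/x=1-r^2$, so $h(y)=1$. If instead $x\le y^2$, then $h(x)=1$ and $h(1)=2-x/y^2$, and the test $y\,h(1)\le1$ is exactly (4).

Yun and Vishwanathan (2012a) ran their experiments on
$$\Theta_1=\begin{pmatrix}0.15&0.7\\0.7&0.85\end{pmatrix},\qquad\Theta_2=\begin{pmatrix}0.35&0.52\\0.52&0.95\end{pmatrix}.$$
The matrix $\Theta_2/0.95$ satisfies (4). For $\Theta_1/0.95$ we have $r<0.861$ and $h(3/19)=1$. Moreover,
$$h(17/19)<1+0.537^2\cdot\tfrac{19}{17}<\tfrac{19}{14},$$
and the off-diagonal entries equal $14/19$. Theorem 8 therefore applies to both matrices with $c=0.95$.

For instance, take $\Theta_1$ with balanced attributes and $d=\frac43\log_2n$. Then $m\approx n^{1.02}$, whereas the term $e_K=2.4^d$ in the earlier bounds is about $n^{1.68}$. Theorem 8 gives $O(m\log n)$ for any inverse-polynomial $\epsilon$.

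## 6 Conclusion

For a broad and explicit class of initiators, a MAGM can be sampled in near-linear time regardless of the number of attributes and their probabilities. With at most $\log_2n$ attributes, no condition is needed and the sample is exact. These results are theoretical, and we have not implemented the algorithms.

Two questions remain. The first is whether the error $\epsilon$ can be removed for large $d$. The second is whether near-linear time is possible for every initiator. For $\Theta=\begin{pmatrix}1&1\\1&0\end{pmatrix}$ the edges are the orthogonal pairs of attribute vectors. A sampler that draws the attributes first must then solve the average-case orthogonal vectors problem (see Alman et al., 2024), for which we know of no near-linear algorithm in general.

## References

- J. Alman, A. Andoni and H. Zhang. Faster algorithms for average-case orthogonal vectors and closest pair problems. arXiv:2410.22477, 2024.
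- J. Alman and B. Li. Kronecker powers, orthogonal vectors, and the asymptotic spectrum. *FOCS*, 2025.
- A. Bakshi, P. Indyk, P. Kacham, S. Silwal and S. Zhou. Sub-quadratic algorithms for kernel matrices via kernel density estimation. arXiv:2212.00642, 2022.
- A. Becker, L. Ducas, N. Gama and T. Laarhoven. New directions in nearest neighbor searching with applications to lattice sieving. *SODA*, 2016.
- O. Heilmann and E. Lieb. Theory of monomer-dimer systems. *Comm. Math. Phys.* 25, 1972.
- M. Keane and G. O'Brien. A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* 4, 1994.
- M. Kim and J. Leskovec. Multiplicative attribute graph model of real-world networks. *WAW*, 2010.
- J. Leskovec, D. Chakrabarti, J. Kleinberg, C. Faloutsos and Z. Ghahramani. Kronecker graphs: an approach to modeling networks. *JMLR* 11, 2010.
- S. Moreno, J. Pfeiffer and J. Neville. Scalable and exact sampling method for probabilistic generative graph models. *Data Min. Knowl. Discov.* 32, 2018.
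- A. Ramani, N. Eikmeier and D. Gleich. Coin-flipping, ball-dropping, and grass-hopping for generating random graphs from matrices of edge probabilities. *SIAM Review* 61, 2019.
- K. Rohe, J. Tao, X. Han and N. Binkiewicz. A note on quickly sampling a sparse matrix with low rank expectation. *JMLR* 19, 2018.
- J. Shearer. On a problem of Spencer. *Combinatorica* 5, 1985.
- M. Vose. A linear algorithm for generating random numbers with a given distribution. *IEEE Trans. Softw. Eng.* 17, 1991.
- A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory* 21, 1975.
- F. Yates. *The Design and Analysis of Factorial Experiments*. 1937.
- L. Ye. New perspectives on depth-2 linear circuits. arXiv:2612.05835, 2026.
- H. Yun and S. V. N. Vishwanathan. Quilting stochastic Kronecker product graphs to generate multiplicative attribute graphs. *AISTATS*, 2012a. arXiv:1110.5383.
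- H. Yun and S. V. N. Vishwanathan. Efficiently sampling multiplicative attribute graphs using a ball-dropping process. arXiv:1202.6001, 2012b.

## A Technical Proofs

**Proof of Theorem 2.** Expanding the definition gives, for all $N$ and $N'$,
$$W_k=\sum_{j\ge0}\frac{(-1)^jp^{k+j}(N)_{k+j}(N')_{k+j}}{k!\,j!}. \tag{5}$$

(a) Sum (5) over $k$ and group the terms by $k+j$. By the binomial theorem only the group $k+j=0$ survives, so $\sum_kW_k=1$.

We have $R(N,0)=R(0,N')=1$. For $N,N'\ge1$, the identity $(N)_j=(N-1)_j+j(N-1)_{j-1}$ gives
$$R(N,N')=R(N-1,N')-pN'R(N-1,N'-1), \tag{6}$$
and the same holds with the two arguments exchanged.

We claim that for $N,N'\le M$ the value $R(N,N')$ is positive, and that lowering either argument by one at most doubles it. This is clear if an argument is zero. Otherwise, induction on $N+N'$ gives $R(N-1,N'-1)\le2R(N-1,N')$. By (6),
$$R(N,N')\ge(1-2pN')R(N-1,N')\ge\tfrac12R(N-1,N')>0 .$$
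The other argument is symmetric, which proves the claim. Hence $W_k\ge0$.

Alternating between (6) and its mirror image computes all the values $R(N-k,N'-k)$ and $R(N-k-1,N'-k)$ in constant time each. This gives the running time.

(b) Since $\mathbb E(N)_j=\lambda^j$, taking expectations in (5) yields
$$\mathbb EW_k=e^{-p\lambda\lambda'}\frac{(p\lambda\lambda')^k}{k!},$$
the series being absolutely convergent. It remains to bound the effect of the event $\mathcal B=\{\max(N,N')>M\}$. Let
$$U=\sum_{j\ge0}\frac{(2p)^j(N)_j(N')_j}{j!}.$$
Then $U\ge1$, and $\sum_k|W_k|\le U$ by (5). Using $\mathbf 1\{N>M\}\le2^{N-M}$ and $\mathbb E[(N)_j2^N]=(2\lambda)^je^\lambda$, we get
$$\mathbb E\big[U\,\mathbf 1\{N>M\}\big]\le2^{-M}e^{\lambda+4p\lambda\lambda'}\le e^{M(1/4+1/16-\ln2)}\le e^{-M/3}.$$
The same bound holds for $N'$. Therefore
$$\sum_k|\mathbb P(K=k)-\mathbb EW_k|\le\mathbb E[(1+U)\mathbf 1_{\mathcal B}]\le4e^{-M/3},$$
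and the total variation distance is half of the left side. ∎

**Proof of Theorem 3.** The weight $A_z$ is a sum of independent variables in $[0,1]$ and has mean $\alpha_z$. Thus $\mathbb Ee^{A_z}\le e^{(e-1)\alpha_z}$, and $\mathbb P(A_z>2\alpha_z+\ell)\le e^{-\ell}$. The same argument applies to $B_z$. Outside an event of probability $2|Z|e^{-\ell}$, we therefore have $A_z\le t_z/16$ and $B_z\le s_z/16$ for all $z$. Fix attributes with this property.

Consider one bin in one round. Its ball counts are independent Poisson variables with means $\lambda=s_zA_z$ and $\lambda'=t_zB_z$. Here $M=s_zt_z/4\ge64\ell^2\ge3\ell$, both means are at most $M/4$, and $p\lambda\lambda'=A_zB_z$. By Theorem 2, $K$ is within $2e^{-\ell}$ of $\mathrm{Poi}(A_zB_z)$.

Given the counts, the owners of the balls are independent, with laws $\phi_{f(i)}(z)/A_z$ and $\psi_{f(j)}(z)/B_z$. The matching ignores the owners and uses no ball twice. Given $K$, the proposals are therefore independent draws from the product of these two laws. If $K$ were exactly $\mathrm{Poi}(A_zB_z)$, the bin would propose each $(i,j)$ an independent $\mathrm{Poi}(\phi_{f(i)}(z)\psi_{f(j)}(z))$ number of times.

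Different bins and rounds are independent given the attributes. The proposal counts are thus within $4J|Z|e^{-\ell}$ of independent $\mathrm{Poi}(\lambda_{ij})$ variables. Since $\lambda_{ij}\ge JQ_{ij}$, (1) and the choice of $J$ show that thinning adds an error of at most $\epsilon/2$. The total error is at most $6J|Z|e^{-\ell}+\epsilon/2=\epsilon$. ∎

**Proofs of Theorems 8 and 9.** We may assume $\epsilon\le n^{-2}$, as this changes $\log(n/\epsilon)$ only by a constant factor.

In both cases we run Algorithm 1 on the first $d'=O(\log n)$ attributes, for which the tables take polylogarithmic time to build. Write $m'=n^2\prod_{k\le d'}\zeta_k$. We then draw the other attributes. For $k=d'+1,\dots,d$ in turn, we keep each surviving edge $(i,j)$ with probability $\theta^{(k)}_{f_k(i)f_k(j)}$.

This filter maps the model with $d'$ attributes to the full model, so the output is an $\epsilon$-sample. The filter always costs $O(dn^2)$. Its expected cost therefore exceeds that under the exact model by at most $O(\epsilon dn^2)=O(d)$, and we may estimate it under the exact model.

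*Theorem 8.* Take $d'=\min\{d,\lceil2\ln n/\ln(1/c)\rceil\}$. Lemma 7(a) and Theorem 5, with $\delta=\frac12\ln(1/c)$, give $L=O(1)$. All entries of the initiators are at most $c$, so $J=O(1)$.

If $d'=d$ there is nothing to filter. Otherwise, all edge probabilities in the truncated model are at most $n^{-2}$, so $m'\le1$ and the filter costs $O(nd)$. The bound now follows from (2).

*Theorem 9.* For one initiator, after the swap,
$$1-\zeta\ge\mu_*^2\big[(1-\theta_{00})+(1-\theta_{11})\big]\ge\mu_*^2(1-\theta_{00}\theta_{11})\ge\mu_*^2r^2 .$$
Hence $\zeta\le e^{-\mu_*^2r^2}$. Lemma 7(c) then gives $\kappa_k\le\min\{5/4,\zeta_k^{-\rho}\}$, where $\rho=1/2$ if $\mu_*=1/2$ and $\rho=1/(4\mu_*^2)$ otherwise. In both cases $\rho(2-\gamma)=\gamma-1$.

Let $d'$ be the first index at which $m'\le n^\gamma$, or $d'=d$ if there is none. Either hypothesis implies $d'=O(\log n)$. We have $m'\le m+n^\gamma$ and $\prod_{k<d'}\zeta_k>n^{\gamma-2}$, so
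$$\prod_{k\le d'}\kappa_k\le\tfrac54\,n^{\rho(2-\gamma)}=\tfrac54\,n^{\gamma-1}.$$
Theorem 5, applied with a sufficiently small constant, gives $L=O(n^{\gamma-1+\delta})$. Each of $d'$, $J$ and $\ell$ is $O(\log(n/\epsilon))$, so (2) is within the claimed bound.

If $d'<d$, the expected number of non-loop edges that survive attribute $k\ge d'$ is at most $n^\gamma\prod_{d'<k'\le k}\zeta_{k'}$. Under either hypothesis these numbers sum to $O(n^\gamma\log n)$. Loops cost $O(nd)$. ∎

**Proof of Theorem 10.** Exactly one path leads from $x$ at depth $0$ to $y$ at depth $g$, and the product of its weights is $Q(x,y)$. Hence $S(f(i))=\sum_jQ_{ij}$ at depth $0$. The transition probabilities telescope, so a walk proposes $j$ with probability $Q_{ij}/S(f(i))$. The proposal counts are therefore independent $\mathrm{Poi}(2Q_{ij})$ variables. By (1) with $J=2$, step 2 is exact for the pairs with $Q_{ij}\le1/2$.

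By the definition of $H$, the search in step 3 enters a state exactly when the current path extends to a node $j$ with $Q_{ij}>1/2$. It therefore finds precisely the remaining pairs.

There are $g2^d$ non-final states, each with at most $2^{\lceil d/g\rceil}$ children. For each state we build an alias table and sort the children by decreasing $w(s,s')H(s')$. This takes $O(d\,2^{d+\lceil d/g\rceil})$ time, and reading the attributes takes $O(dn)$.

A walk costs $O(g)$ and computes $Q_{ij}$ along the way. Repeated proposals are detected with a marker array. The search stops scanning the children of a state at the first failure, so it costs $O(1)$ per source and $O(g)$ per pair found. It finds at most $2\sum_{i,j}Q_{ij}$ pairs. ∎

## B Upper Bound on the Load

We prove Theorem 5. Let $\eta=\min(\delta,1)/10$.

**Smoothing.** In each $\sigma_a$ and $\tau_b$, raise the smaller entry if necessary to $\eta$ times the larger one. This preserves (3), keeps the entries in $[0,1]$, and multiplies the cost by at most $1+\eta$.

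Jensen's inequality gives $D(p\|\sigma)\ge-\ln\|\sigma\|_1$, so (3) implies $\theta_{ab}\le\|\sigma_a\|_1\|\tau_b\|_1$. Consequently
$$u_a(z)v_b(z)\le(2/\eta)^2\,\sigma_a(z)\tau_b(z). \tag{7}$$

**Blocks.** Let $\nu_0=\lceil C\ln(2d)\rceil$, where $C$ is sufficiently large in terms of $\eta$.

If $d<\nu_0$, then $d=O(1)$. In this case use a single block with $Z=\{0,1\}^d$, $\phi_x(z)=\mathbf 1\{z=x\}$ and $\psi_y(z)=Q(z,y)$. Its load is $O(1)$.

Otherwise, divide the attributes into blocks with lengths between $\nu_0$ and $2\nu_0$. Fix a block of length $\nu$, and put
$$T=e^{2\eta\nu},\qquad\Delta=eT^2 .$$
Note that $T\ge(2d)^{2\eta C}$. Until the last step of the proof, $x,y,z$ range over $\{0,1\}^\nu$, and $Q$, $\tilde Q$, $X$, $Y$ refer to this block. Let $u_x,v_y,\sigma_x,\tau_y,p_{xy}$ be the tensor products of the corresponding vectors. The letters $i,j$ will denote integers rather than nodes.

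**Typical words.** Fix $x,y$ with $\theta=Q(x,y)>0$, and abbreviate $u=u_x(z)$, $v=v_y(z)$, $\sigma=\sigma_x(z)$ and $\tau=\tau_y(z)$. Call $z$ *typical* if $uv>0$ and
$$\frac{uv}\sigma\le T,\qquad\frac{uv}\tau\le T,\qquad\frac{(uv)^2}{\sigma\tau}\le\theta T^2. \tag{8}$$
We show that $z\sim p_{xy}$ is typical with probability at least $1-1/(2d)$.

Let $p_k,\sigma_k,\tau_k$ be the $k$-th factors of $p_{xy},\sigma_x,\tau_y$. The variables $\ln\big(\max\{p_k(z_k),\eta\}/\sigma_k(z_k)\big)$ are independent, and each lies in an interval of length $2\ln(1/\eta)$. Each has mean at most $D(p_k\|\sigma_k)+\eta$, because $t\ln(\eta/t)\le\eta/e$. By Hoeffding's inequality, their sum exceeds its mean by more than $\eta\nu$ with probability at most
$$\exp\Big(-\frac{\eta^2\nu}{2\ln^2(1/\eta)}\Big)\le\frac1{4d}.$$
The same holds with $\tau_k$ in place of $\sigma_k$. Outside these two events,
$$p_{xy}(z)/\sigma\le TF,\qquad p_{xy}(z)/\tau\le TF',$$
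where $F=\exp\sum_kD(p_k\|\sigma_k)_+$ and $F'=\exp\sum_kD(p_k\|\tau_k)_+$. We have $F,F'\ge1$, and $\theta FF'\le1$ by (3). Since $uv=\theta p_{xy}(z)$, the bounds (8) follow.

**Construction.** Whenever the numerators are positive, let
$$i(x,z)=\Big\lceil\ln\frac{u_x(z)}{\sigma_x(z)}\Big\rceil,\qquad j(y,z)=\Big\lceil\ln\frac{v_y(z)}{\tau_y(z)}\Big\rceil .$$
A *cell* is a triple $(z,i,j)$ with $i=i(x,z)$ and $j=j(y,z)$ for some $x,y$. There are at most $8^\nu$ cells, and by (7) each satisfies $i+j\le2+2\nu\ln(2/\eta)$.

Independently for each cell, create $\mathrm{Poi}(\pi_{ij})$ symbols, where
$$\pi_{ij}=\Delta^2\min\{1,e^{-i-j}\}.$$
Give each of these symbols the table entries
$$\phi_x=\frac{u_x(z)\,e^{(j-i)/2}}{\sqrt{\pi_{ij}}}\ \text{ if }i(x,z)=i,\qquad\psi_y=\frac{v_y(z)\,e^{(i-j)/2}}{\sqrt{\pi_{ij}}}\ \text{ if }j(y,z)=j .$$
All other entries are zero, and any entry greater than $1$ is replaced by zero. Add one symbol with only zero entries, so that the set of symbols is nonempty.

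**Lower bound on $\tilde Q$.** Let $z$ be typical for $(x,y)$, and consider the cell $(z,i(x,z),j(y,z))$. We have $ue^{-i}\le\sigma\le1$ and $ue^j\le e\,uv/\tau\le eT$. Before the replacement, therefore,
$$\phi_x^2=\Delta^{-2}\max\big\{(ue^{-i})(ue^j),\ (ue^j)^2\big\}\le T^{-2}\le1,$$
and likewise for $\psi_y$. Neither entry is replaced by zero. By (8), each symbol of this cell contributes to $\tilde Q(x,y)$ the amount
$$\frac{uv}{\pi_{ij}}=\Delta^{-2}\max\{uv,\ uv\,e^{i+j}\}\le\frac\theta{T^2}.$$

Let $V$ be the total contribution from typical $z$. Its mean lies between $(1-1/(2d))\theta$ and $\theta$, and its variance is at most $\theta^2/T^2$. Since $V$ is a non-negative combination of independent Poisson variables, the inequality $e^{-t}\le1-t+t^2/2$ for $t\ge0$ gives
$$\mathbb P(V\le\mathbb EV-t)\le\exp\big(-t^2/(2\operatorname{Var}V)\big).$$
Take $t=\theta/(2d)$ and apply a union bound. Except with probability $4^\nu e^{-T^2/(8d^2)}\le1/T$,
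$$\tilde Q(x,y)\ge(1-1/d)\,Q(x,y)\quad\text{for all }x,y. \tag{9}$$

**Upper bounds.** Over the random construction, $\tilde Q(x,y)$ has mean at most $Q(x,y)$. By Markov's inequality, with probability at least $1/(d+1)$,
$$\mathbb E_{X,Y}\,\tilde Q(X,Y)\le(1+1/d)\,\mathbb E_{X,Y}\,Q(X,Y). \tag{10}$$

Next, with $i=i(x,z)$ we have $u_x(z)\le e^i\sigma_x(z)$. The mean of $\|\phi_x\|_1$ is therefore at most
$$\Delta\sum_{z:\,u_x(z)>0}\sigma_x(z)\sum_j\min\{1,e^{(i+j)/2}\}\le\Delta\big(5+2\nu\ln(2/\eta)\big)\|\sigma_x\|_1\le T^3\|\sigma_x\|_1 ,$$
where $j$ runs over the values for which $(z,i,j)$ is a cell. Also, $\mathbb E\|\sigma_X\|_1\le(1+\eta)^\nu\prod\kappa_k\le T\prod\kappa_k$, with the product taken over the block. The same estimates hold for $\psi$. By Markov's inequality, each of the three bounds
$$\mathbb E_X\|\phi_X\|_1\le T^5\prod\kappa_k,\qquad\mathbb E_Y\|\psi_Y\|_1\le T^5\prod\kappa_k,\qquad\#\text{symbols}\le1+T\Delta^28^\nu \tag{11}$$
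fails with probability at most $1/T$.

**Assembling the blocks.** Conditions (9)–(11) hold together with probability at least $1/(d+1)-4/T\ge1/(4d)$. Building the tables and checking these conditions takes expected time $e^{O(\nu)}=d^{O(1)}$. We repeat the construction until they hold.

Now multiply over the blocks, of which there are at most $d/2$. From (9) and (10),
$$\tilde Q\ge(1-1/d)^{d/2}Q\ge Q/2,\qquad\sum_z\alpha_z\beta_z=n^2\,\mathbb E\,\tilde Q(X,Y)\le(1+1/d)^{d/2}m\le3m .$$
From (11), $\ln|Z|=O(d)$ and $L\le e^{10\eta d}\prod_k\kappa_k\le e^{\delta d}\prod_k\kappa_k$. ∎

## C Explicit Splittings

We prove Lemma 7. We may work with the swapped matrix, since exchanging $v_0$ with $v_1$ and $\tau_0$ with $\tau_1$ turns a splitting of it into a splitting of the original. Note that $h(q)=1$ for $q\le1-r^2$.

**Claim.** *Suppose that $q_a\in[0,1]$ and $0<s_a\le h(q_a)$ for $a=0,1$, and that*
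$$\theta_{aa}\le s_a^2q_a,\qquad\max(\theta_{01},\theta_{10})\,h(q_0)h(q_1)\le s_0s_1 .$$
*Then $\Theta$ has a splitting with $\|\sigma_a\|_1=\|\tau_a\|_1=s_a$.*

*Proof.* If $q_a<1-r^2$, raise it to $1-r^2$, which preserves the hypotheses. Then $x_a=\sqrt{1-q_a}$ lies in $[0,r]$. Write $\omega(x)=\big(\frac{1+x}2,\frac{1-x}2\big)$, and set
$$p_{00}=p_{11}=\omega(0),\qquad p_{01}=\omega(r),\qquad p_{10}=\omega(-r).$$
For each $z$, the non-negative matrix $(\theta_{ab}p_{ab}(z))_{a,b}$ has determinant
$$\tfrac14\big(\theta_{00}\theta_{11}-(1-r^2)\theta_{01}\theta_{10}\big)=0 .$$
It therefore factors as $u_a(z)v_b(z)$ with non-negative factors. Put
$$\sigma_0=s_0\,\omega(x_0),\quad\tau_0=s_0\,\omega(-x_0),\quad\sigma_1=s_1\,\omega(-x_1),\quad\tau_1=s_1\,\omega(x_1).$$
Since $r\le1$, we have $s_a\le h(q_a)\le2/(1+x_a)$, so all entries are at most $1$.

For a positive diagonal entry, both divergences in (3) equal $-\ln(s_a\sqrt{q_a})$. Thus (3) follows from $\theta_{aa}\le\min\{1,s_a^2q_a\}$.

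For the off-diagonal entries, Jensen's inequality gives
$$D(\omega(r)\|\omega(x_a))\le\ln\Big(1+\frac{(r-x_a)^2}{1-x_a^2}\Big)=\ln h(q_a)$$
when $x_a<1$. When $x_a=r=1$, the divergence is $0=\ln h(q_a)$. The left side of (3) is therefore at most $\ln(h(q_0)/s_0)+\ln(h(q_1)/s_1)$, as both of these terms are non-negative. Now (3) follows from the last hypothesis. ∎

**Convexity.** The function $G(\lambda)=\ln h(e^\lambda)$ is continuous on $(-\infty,0]$. Put $x=\sqrt{1-e^\lambda}$. Then $G'=0$ for $x>r$. For $0<x<r$ we have $h=(1+r^2-2rx)/(1-x^2)$, and differentiation gives
$$\frac1{G'(\lambda)}=\frac x{r-x}+\frac{rx}{1-rx}.$$
The right side is positive and increases with $x$, while $x$ decreases with $\lambda$. Hence $G$ is non-decreasing and convex. We will use that every convex function $\Gamma$ satisfies
$$\Gamma(\lambda_0)+\Gamma(\lambda_1)\le\Gamma(\bar\lambda)+\Gamma(\lambda_0+\lambda_1-\bar\lambda)\qquad\text{for }\lambda_0,\lambda_1\le\bar\lambda. \tag{12}$$
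In both applications of (12) below, monotonicity gives the same conclusion if a diagonal entry is zero.

**Proof of (a).** Scaling a matrix does not change $r$. Apply the Claim with $q_a=\theta_{aa}/c$ and $s_0=s_1=\sqrt c$. ∎

**Proof of (b).** All entries are at most $\bar q=1-r^2/4$, and direct substitution shows that $h(\bar q)=1/\bar q$. Moreover, $\theta_{00}\theta_{11}/\bar q\le1-r^2$. Applying (12) to $G$ gives
$$h(\theta_{00})h(\theta_{11})\le h(\bar q)\,h(\theta_{00}\theta_{11}/\bar q)=1/\bar q .$$
Multiplying by $\max(\theta_{01},\theta_{10})\le\bar q$ shows that $\Theta$ is light. ∎

**Proof of (c).** The function $F(q)=q\,h(q)^2$ is continuous and strictly increasing on $[0,1]$, with $F(0)=0$ and $F(1)\ge1$. For $\theta\in[0,1]$ let $s(\theta)=h(F^{-1}(\theta))$. If $\theta\le1-r^2$, then $F^{-1}(\theta)=\theta$ and $s(\theta)=1$. Otherwise, $F^{-1}(\theta)$ is found by solving a quadratic equation in $\sqrt{1-q}$. The Claim applies with $q_a=F^{-1}(\theta_{aa})$ and $s_a=s(\theta_{aa})\ge1$.

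As a function of $\ln\theta$, the quantity $\ln s(\theta)$ has slope $G'/(1+2G')$, which is non-negative and non-decreasing. Hence $s$ is non-decreasing and convex in $\ln\theta$. Since $\theta_{00}\theta_{11}\le1-r^2$, (12) gives
$$s_0+s_1\le s(1)+s(\theta_{00}\theta_{11})=s(1)+1 .$$

To bound $s(1)$, let $t=1+r^2/4$. Then
$$h(t^{-2})=1+\big(rt-\sqrt{t^2-1}\,\big)_+^2\le1+r^2/4=t .$$
The inequality holds because $r^2(t-\frac12)^2\le t^2-1$, which reduces to $r^2(r^4+3r^2-4)\le0$. Thus $F(t^{-2})\le1$, and so $s(1)=F^{-1}(1)^{-1/2}\le t$.

We conclude that $s_0+s_1\le2+r^2/4$. For any $\mu$, the cost is at most $\max(s_0,s_1)\le1+r^2/4$. For $\mu=1/2$, it equals $(s_0+s_1)/2\le1+r^2/8$. ∎
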